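\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate,xspace}

\newcommand{\eps}{\epsilon}
\newcommand{\EBC}{\mathrm{EBC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Labels}{\textsc{DensityLabels}\xspace}
\newcommand{\OverlapEBC}{\textsc{OverlapEBC}\xspace}

\begin{document}
\title{Assessing Centrality When Providers\\ Share Customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Assessing Centrality When Providers Share Customers}
\institute{}
\maketitle

\begin{abstract}
We determine how accurately the egocentric betweenness centrality (EBC) of a
node can be estimated by mutually-distrusting providers whose customers
overlap. Each provider holds an arbitrary set of edges on the ego and $n$
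other nodes, and requires pure, information-theoretic edge differential
privacy. Fix any privacy budget and any number $k\ge2$ of providers. For every
$n\le b\le n^2$, the best worst-case factor to which they can approximate
$\EBC+b$ is $(n^2/b)^{1/6}$, up to factors polylogarithmic in $n$. A trusted
curator achieves a constant factor. Our lower bound permits unlimited
interaction. It comes from a general theorem that continues the transcript
distribution of a private two-party protocol to complex correlations between
the inputs. Our matching protocol has four rounds but is not computationally
efficient.
\end{abstract}

\section{Introduction}

A person is important to a communication network when their contacts have few
other ways of reaching one another. \emph{Egocentric betweenness centrality}
(EBC)~\cite{EB05} measures this. The records needed to compute it are usually
spread over competing providers, none of which may disclose who talks to whom.

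Roohi, Rubinstein and Teague~\cite{RRT19,RRT20} introduced the problem of
computing EBC across such providers under edge differential privacy (DP). They
regard an estimate of the right order of magnitude as useful, and report such
accuracy in experiments. Their model gives every person exactly one provider.
Each two-step path is then visible to the provider of its midpoint, so path
counts are sums of locally computable terms. But people use telephone, email
and social platforms at once, and a message can arrive on one and leave on
another. The conclusion of~\cite{RRT20} proposes this setting, with multiple
media and overlapping node sets, as future work.

We find the worst-case accuracy achievable in that setting. Let $n$ be the
number of nodes besides the ego. One edge can raise EBC from $0$ to $n-1$, so
even a trusted curator needs an additive allowance of order $n$. We therefore
ask for a multiplicative approximation of $\EBC+b$, for a \emph{floor}
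$b\in[n,n^2]$. A curator achieves a constant factor at every such floor. For
pure DP, a fixed budget $\eps$ and a fixed number $k\ge2$ of providers, our
contributions are:
\begin{enumerate}
\item A lower bound of $\Omega((n^2/b)^{1/6}/\log^2n)$ on the factor of every
protocol, whatever its rounds, communication and running time
(Theorem~\ref{thm:lower});
\item A four-round protocol with factor $\tO((n^2/b)^{1/6})$ on every network
(Theorems~\ref{thm:privacy} and~\ref{thm:utility}). One of its steps samples
from an exponentially large range;
\item A continuation theorem that makes moment-matching arguments available
against fully interactive two-party private protocols on sparse inputs
(Theorem~\ref{thm:continuation}).
\end{enumerate}

At floor $n$ the price of distrust is thus $n^{1/6}$, up to logarithms. It is
paid in full by two providers, and any larger fixed number has the same
exponent. An estimate of the right order of magnitude can be guaranteed only
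when the floor is within a polylogarithmic factor of the largest possible EBC.
Privacy here is information-theoretic: the lower bound does not apply to
protocols that rely on cryptographic hardness, or on private channels with an
honest majority.

\section{Related Work}

The closest works are the two-party~\cite{RRT19} and multi-party~\cite{RRT20}
EBC protocols for disjoint node sets. Neither gives a lower bound. Liu
et al.~\cite{Liu24} count subgraphs in a union of overlapping private graphs,
using cryptography. In the local model, where every node is a party,
interactive lower bounds are known for triangles~\cite{ELRS23} and for general
subgraph counts~\cite{CP26}. We know of no earlier accuracy bounds for private
EBC with overlapping providers.

McGregor et al.~\cite{MMP10} proved that two-party private inner products of
$m$-bit vectors need error $\widetilde\Omega(\sqrt m)$. We use their
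observation that conditioning on a private transcript leaves each input bit
unpredictable from the preceding ones. Their bound is at the scale of the
natural fluctuation of a dense inner product. We must instead hide nonlinear
functions of sparse intersections, at a scale far above their natural
fluctuation. Information inequalities for interactive correlation
estimation~\cite{HLPS19} compare a correlated source with an independent one,
whereas we compare two mixtures with many equal moments. That method is
classical in statistics (see~\cite{CL11}) and has been used for
non-interactive and sequentially interactive local
privacy~\cite{CGKM21,Iss26}. Our use of imaginary correlation is inspired by
Beckner's inequality~\cite{Bec75}, and our handling of sparsity by global
hypercontractivity~\cite{KLLM24}. We invoke neither result. The hard networks
resemble the hidden hypermatching problem~\cite{VY11}.

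The first stage of our protocol is a relative-error release of counting
queries. It builds on the exponential mechanism~\cite{MT07} and private
multiplicative weights~\cite{HR10}. Related guarantees are known for general
queries~\cite{PREM25} and for cuts~\cite{EKKL20}, and update sequences without
noisy measurements are used in~\cite{Fit26}. We prove the form we need and
treat it as a tool. The last stage uses the linear noise cancellation of Chen
and Peng~\cite{CP26}.

\section{Preliminaries}

Throughout, $k$ and $\eps$ are fixed and implicit constants may depend on
them. The notation $\tO$ also hides powers of $\log n$. For positive $x,y$ we
write $x\approx y$ when $x=\tO(y)$ and $y=\tO(x)$. Logarithms are natural
unless a base is shown.

\subsection{Egocentric Betweenness Centrality}

Consider a simple undirected graph on $V=\{a\}\cup[n]$ with ego $a$. Let
$z\in\{0,1\}^n$ indicate the neighbours of $a$, and let $A$ be the adjacency
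matrix on $[n]$.

\begin{definition}[\cite{EB05}]
With $c_{ij}=\sum_l z_lA_{il}A_{jl}$, the \emph{egocentric betweenness
centrality} of $a$ is
\[
\EBC=\sum_{i<j}\frac{z_iz_j(1-A_{ij})}{1+c_{ij}}\enspace.
\]
\end{definition}

\subsection{Differential Privacy on Graphs}

A mechanism on bit strings is \emph{$\eps$-DP}~\cite{DMNS06} if flipping one
input bit changes the probability of each event by a factor of at most
$e^\eps$. In edge privacy~\cite{Hay09} the bits indicate edges. Budgets add
under adaptive composition. We use three standard $\eps$-DP mechanisms.
\begin{itemize}
\item The \emph{Laplace mechanism}~\cite{DMNS06} adds independent
$\Lap(\Delta/\eps)$ noise to the entries of a vector of $\ell_1$-sensitivity
at most $\Delta$.
\item The \emph{exponential mechanism}~\cite{MT07} reweights a fixed finite
measure by $\exp(\eps q/(2\Delta))$ and samples from it, where the score $q$
is bounded and has sensitivity at most $\Delta$.
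\item Debiased \emph{randomised response}~\cite{War65} independently replaces
each bit $x$ by a two-valued variable $\tilde x$ with $\E\tilde x=x$ and
$|\tilde x|,|1-\tilde x|\le e^\eps/(e^\eps-1)$.
\end{itemize}

\section{Problem Statement}

Each of $k$ providers $\alpha\in[k]$ holds a set $E_\alpha$ of edges on $V$,
its \emph{layer}. Write $z^\alpha$ and $A^\alpha$ for the ego vector and
adjacency matrix of this layer. The communication graph is
$(V,\bigcup_\alpha E_\alpha)$, so $z$ and $A$ are the entrywise maxima of the
$z^\alpha$ and of the $A^\alpha$.

\begin{problem}[Private EBC with Overlapping Providers]\label{prob}
Given a floor $b\in[n,n^2]$, the providers must estimate $\EBC+b$ under these
assumptions:
\begin{enumerate}[{A}1.]
\item The set $V$ and the ego are public, and provider $\alpha$ knows
$E_\alpha$;
\item The providers broadcast finite messages, for any almost surely finite
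number of rounds. The transcript includes any public coins and determines the
output $X$;
\item The transcript is $\eps$-DP under the addition or removal of one edge in
one layer.
\end{enumerate}
A protocol has \emph{factor} $R\ge1$ if, for all layers,
$(\EBC+b)/R\le X\le R(\EBC+b)$ with probability at least $2/3$.
\end{problem}

To protect a connection in all layers at once, replace $\eps$ by $\eps/k$.
This affects only our constants. The benchmark is the following, proved in
Appendix~\ref{app:curator}.

\begin{proposition}\label{prop:curator}
A trusted curator who holds all layers achieves factor $3^{1/\eps}$ with
$\eps$-DP, at every floor $b\ge n$.
\end{proposition}

Both of our bounds are governed by the \emph{resolution}
\[
s=(n^2/b)^{1/3}\in[1,n^{1/3}]\enspace.
\]
Roughly, the providers can learn the order of magnitude of $s+c_{ij}$, but
cannot tell a count of $0$ from a count of $s$. This leaves $\EBC+b$ in an
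interval of ratio $s$, whose geometric midpoint has factor $\sqrt s$.

\section{Private EBC Across Overlapping Networks}

The three edges in a term $z_lA_{il}A_{jl}$ may belong to three providers. If
one of them sees only $s^2$ relevant edges, it can estimate the count with
noise about $s$ from the others' randomised responses. We split each count
into parts that can be measured in this way and parts that can, for most
pairs, be predicted from public information. Put $\eps_0=\eps/6$ and
$L=\lceil2\log_2n\rceil$.

\subsection{Private Density Labels}

Let $x\in\{0,1\}^\Omega$ with $|\Omega|\le n^2$. A \emph{labelling} is a map
$d:\Omega\to\{1,\frac12,\dots,2^{-L}\}$. For $T\subseteq\Omega$ put
$T[p]=\{e\in T:d(e)=p\}$ and $x(T)=\sum_{e\in T}x_e$. We are given a public
family of \emph{tests} $T\subseteq\Omega$, with costs $\kappa(T)\ge1$ such
that $\sum_Te^{-\kappa(T)}\le1$.

A \emph{move} names a test $T$ and a label $p$, and either doubles all labels
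on $T[p]$ (allowed if $p<1$) or halves them (allowed if $p>2^{-L}$). Its
weight is $e^{-\kappa(T)}/(4L)$. A \emph{word} $w$ is a finite sequence of
moves, and its weight is the product of their weights. Let $d_w$ be the result
of applying $w$ to the constant labelling $1$.

\begin{algorithm}[tb]
\caption{\Labels}
\begin{algorithmic}[1]
\REQUIRE private $x$; public tests and costs; budget $\eps'$
\STATE Let $q(x,d)=\sum_{e\in\Omega}\bigl(x_e\log_2d(e)-d(e)\bigr)$
\STATE Draw $w$ with probability proportional to
$\mathrm{weight}(w)\exp(\eps' q(x,d_w)/(2L))$
\RETURN $d_w$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:labels}
\Labels is $\eps'$-DP. With probability at least $1-1/n$, every test $T$ and
label $p$ satisfy
\[
\tfrac p2|T[p]|-\Lambda_0\kappa(T)\le x(T[p])\le p|T[p]|+\Lambda_0\kappa(T)
\enspace,
\]
where $\Lambda_0=1+(2L/\eps')(2+\log(8L^2n))$.
\end{lemma}

The proof is in Appendix~\ref{app:labels}. Each provider $\alpha$ uses the
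mechanism twice.

First it labels $A^\alpha\in\{0,1\}^{[n]\times[n]}$ and publishes the result
$d^\alpha$. The tests are the nonempty rectangles $U\times W$, with cost
$(|U|+|W|)\log(2n)$. These costs are admissible because
$((1+\frac1{2n})^n-1)^2<1$. The budget is $\eps_0/2$, since an edge occupies
two entries.

Next it labels $z^\alpha$ with budget $\eps_0$ and publishes the result
$d_0^\alpha$. The tests are $[n]$ and all the sets
$\{l:d^\beta(i,l)=p_1,\ d^\gamma(j,l)=p_2\}$, which are public by now. Each
has cost $\log(k^2n^2(L+1)^2+1)$.

Fix $\Lambda=O(\log^3n)$ such that the slack in Lemma~\ref{lem:labels} is at
most $\Lambda(|U|+|W|)$ in the first use and at most $\Lambda$ in the second.

\subsection{Private Cell Count}

A \emph{type} is a tuple $(\alpha,\beta,\gamma,p_0,p_1,p_2)$ of three
providers and three labels. There are $N_{\rm ty}=k^3(L+1)^3$ types. A type
and a pair $i<j$ determine a public \emph{cell} and a private count:
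\[
C=\{l:d_0^\alpha(l)=p_0,\ d^\beta(i,l)=p_1,\ d^\gamma(j,l)=p_2\},\qquad
t=\sum_{l\in C}z^\alpha_lA^\beta_{il}A^\gamma_{jl}\enspace.
\]
Summing over types gives
\begin{equation}\label{eq:types}
c_{ij}\le\sum_{\text{types}}t\le k^3c_{ij}\enspace.
\end{equation}
The cell is \emph{thin} if $|C|\min(p_1,p_2)\le s^2$, and \emph{thick}
otherwise. The \emph{reporting row} of a thin cell is row $i$ of $A^\beta$ if
$p_1\le p_2$, and row $j$ of $A^\gamma$ otherwise.
Appendix~\ref{app:cells} proves the following.

\begin{lemma}\label{lem:cells}
Suppose all $2k$ labellings satisfy the bounds of Lemma~\ref{lem:labels}. Then
there is a set $\mathcal B$ of $\tO(bs)$ pairs, determined by the layers and
labellings, such that for every other pair and every type:
\begin{enumerate}[(i)]
\item if $C$ is thin, its reporting row has at most $2s^2+\Lambda$ ones in
$C$;
\item if $C$ is thick, then $P/10-5\Lambda\le t\le2P+5\Lambda$, where
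$P=p_0p_1p_2|C|$.
\end{enumerate}
\end{lemma}

Measuring every pair would need too much noise. The providers use a public
sample $\mathcal S$ that contains each pair independently with probability
$s/n$. Let $\Delta$ be its maximum degree. Every provider publishes
$\eps_0$-randomised responses $\tilde z^\alpha,\tilde A^\alpha$ for its layer,
with one response per potential edge and zeros on the diagonal. Put
$B=e^{\eps_0}/(e^{\eps_0}-1)$.

For a thick cell of a sampled pair, set $\hat t=P$. For a thin cell with
$p_1\le p_2$, provider $\beta$ publishes
\begin{equation}\label{eq:thin}
\hat t=\sum_{l\in C}A^\beta_{il}\,\tilde z^\alpha_l\tilde A^\gamma_{jl}
+\Lap(2\Delta N_{\rm ty}B^2/\eps_0)\enspace.
\end{equation}
If $p_2<p_1$, the roles of $(\beta,i)$ and $(\gamma,j)$ are exchanged.
Finally put $\hat c_{ij}=\sum_{\text{types}}\max(0,\hat t)$.

\subsection{Private Weighted Sum}

It remains to restrict the sum to non-adjacent neighbours of the ego. Each
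provider publishes a second, independent set of $\eps_0$-randomised responses
$\breve z^\alpha,\breve A^\alpha$. Let $M$ be the public symmetric matrix with
\[
M_{ij}=\frac ns\cdot\frac{\prod_\alpha(1-\breve A^\alpha_{ij})}{s+\hat c_{ij}}
\]
on sampled pairs and zeros elsewhere. With
$\breve\zeta=\sum_\alpha\breve z^\alpha$, provider $\alpha$ publishes
\begin{equation}\label{eq:sum}
S_\alpha=(z^\alpha)^\top M\breve\zeta
+\Lap(\|M\breve\zeta\|_\infty/\eps_0)\enspace.
\end{equation}
In $S=\sum_\alpha S_\alpha-\frac12\breve\zeta^\top M\breve\zeta$, the terms
linear in the noise of $\breve\zeta$ cancel, as in~\cite{CP26}.

\subsection{\OverlapEBC: The Complete Protocol}

Algorithm~\ref{alg:main} lists the four rounds. Laplace outputs are rounded to
integers before being sent. This preserves privacy, and the rounding error is
absorbed in our bounds.

\begin{algorithm}[tb]
\caption{\OverlapEBC}\label{alg:main}
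\begin{algorithmic}[1]
\REQUIRE (Public) $V,a,b,\eps$; (Private) the layers $E_\alpha$
\STATE Each $\alpha$ broadcasts $d^\alpha,\tilde z^\alpha,\tilde A^\alpha$;
provider 1 draws and broadcasts $\mathcal S$
\STATE Each $\alpha$ broadcasts $d_0^\alpha$
\STATE Each $\alpha$ broadcasts its estimates~\eqref{eq:thin} and
$\breve z^\alpha,\breve A^\alpha$
\STATE Each $\alpha$ broadcasts $S_\alpha$
\RETURN $X=\sqrt s\,(b+\max(0,S))$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:privacy}
The messages of each provider in \OverlapEBC are $\eps$-DP for its layer,
whatever the other providers send.
\end{theorem}

The proof is in Appendix~\ref{app:privacy}.

\section{Utility Bound}

The protocol estimates the variant of EBC with denominators $s+c_{ij}$. Every
term of that sum is at most $1/s$, so the $\tO(bs)$ exceptional pairs of
Lemma~\ref{lem:cells} contribute only $\tO(b)$. Appendix~\ref{app:utility}
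accounts for the sampling and the noise.

\begin{theorem}\label{thm:utility}
Fix $k\ge2$ and $\eps>0$. For all sufficiently large $n$ and all
$b\in[n,n^2]$, \OverlapEBC solves Problem~\ref{prob} with factor
$\tO((n^2/b)^{1/6})$.
\end{theorem}

\section{Lower Bound}

\begin{theorem}\label{thm:lower}
Fix $k\ge2$ and $\eps>0$. For all sufficiently large $n$ and all
$b\in[n,n^2]$, every protocol for Problem~\ref{prob} has factor
$\Omega((n^2/b)^{1/6}/\log^2n)$.
\end{theorem}

In particular, a constant factor requires $b=\Omega(n^2/\log^{12}n)$.

\subsection{The Hard Networks}\label{sec:hard}

Take disjoint node sets $\mathcal M$ and $\mathcal J$ of sizes $m$ and $J$,
and leave any further nodes isolated. Layer 1 contains a clique on each set,
all edges from $a$ to $\mathcal J$, and the edges $\{a,l\}$ for those
$l\in\mathcal M$ with $z_l=1$. Layer 2 joins each $l\in\mathcal M$ to at most
one node $\pi_l\in\mathcal J$; we write $\pi_l=0$ if there is none. The other
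layers are empty.

For $j\in\mathcal J\cup\{0\}$ let
$c_j=|\{l\in\mathcal M:z_l=1,\ \pi_l=j\}|$. The non-adjacent pairs of
neighbours of $a$ are the pairs $(l,j)\in\mathcal M\times\mathcal J$ with
$z_l=1$ and $\pi_l\ne j$. Such a pair has path count $c_j$ if $\pi_l=0$, and
$c_j+1$ otherwise. Hence
\begin{equation}\label{eq:hard}
c_0\sum_{j\in\mathcal J}\frac1{1+c_j}\le\EBC\le
m\sum_{j\in\mathcal J}\frac1{1+c_j}\enspace.
\end{equation}
Provider 1 holds a set, provider 2 holds disjoint blocks, and EBC is large
when many blocks miss the set. Changing one $c_j$ has a small effect on the
transcript, but we have to change many of them. We therefore change their
distribution while preserving its first $\Theta(\log n)$ moments. The next
theorem shows that this is enough.

\subsection{Transcripts at Complex Correlation}

For $p\in(0,1)$ and $\delta\in\mathbb C$, define a complex measure of total
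mass one on $\{0,1\}^2$ by
\[
\mu_{p,\delta}(x,y)=\Ber_p(x)\Ber_p(y)+(-1)^{x+y}\delta\enspace.
\]
When it is nonnegative, it is the law of two bits with mean $p$ and covariance
$\delta$. For a two-party protocol with inputs $u,v\in\{0,1\}^m$ and
transcript $\tau$, put
\[
P_{p,\delta}(\tau)=\sum_{u,v}\Pr(\tau\mid u,v)
\prod_{l=1}^m\mu_{p,\delta}(u_l,v_l)\enspace.
\]

\begin{theorem}\label{thm:continuation}
For every $\eps>0$ there are $c_\eps,C_\eps>0$ such that the following holds
for all $m\ge3$ and $0<p\le1/4$. If the transcript of a two-party protocol is
$\eps$-DP in each bit of $u$ and of $v$, then
\[
\sum_\tau|P_{p,\delta}(\tau)|\le C_\eps
\qquad\text{for all }\delta\in\mathbb C\text{ with }
|\delta|\le c_\eps\sqrt{\frac p{m\log m}}\enspace.
\]
\end{theorem}

\begin{remark}
The inputs are sets of size about $pm$, and $\delta$ shifts their expected
intersection by $m\delta$. The theorem covers shifts up to order
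$\sqrt{pm/\log m}$, nearly the noise level of randomised response. For sparse
sets this far exceeds $p\sqrt m$, the natural fluctuation of the
intersection. The disc can even contain \emph{negative} expected
intersections. We need this, because the value zero, which matters most for
EBC, must lie well inside the disc.
\end{remark}

Appendix~\ref{app:tools} develops the tools,
Appendix~\ref{app:continuation} proves Theorem~\ref{thm:continuation}, and
Appendix~\ref{app:lower} deduces Theorem~\ref{thm:lower}.

\section{Conclusion and Future Work}

For a fixed number of providers with overlapping customers and a fixed pure
privacy budget, the optimal worst-case factor for $\EBC+b$ is $(n^2/b)^{1/6}$
up to logarithms, throughout $n\le b\le n^2$. Guaranteed order-of-magnitude
estimates across several media therefore require some trust, some cryptography
or some assumption on the network.

We do not know whether polynomial time suffices for this factor. Our constants
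grow exponentially with $k$, and we have not determined the correct dependence
on $k$. Our lower bound uses pure privacy, and its extension to approximate DP
is open.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:curator}}\label{app:curator}

Adding an edge raises each $c_{ij}$ by zero or one. It deletes at most one
nonzero term of EBC and creates fewer than $n$, and every term is at most one.
The new value $\EBC'$ thus satisfies $(\EBC-1)/2\le\EBC'\le\EBC+n$. So
$\log_2(\EBC+b)$ has sensitivity at most one. Add $\Lap(1/\eps)$ to it and
exponentiate. The noise has magnitude at most $(\log3)/\eps$ with probability
$2/3$. \qed

\section{Proof of Lemma~\ref{lem:labels}}\label{app:labels}

There are $2L$ moves per test. The moves therefore have total weight at most
$1/2$, and the words at most $2$. The score is bounded and has sensitivity at
most $L$, so the mechanism is well defined and $\eps'$-DP.

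Doubling on $T[p]$ raises the score by $x(T[p])-p|T[p]|$. Halving raises it by
$\frac p2|T[p]|-x(T[p])$. Fix a move with cost $\kappa$, and consider the
words after which it would raise the score by more than $\Lambda_0\kappa$.
Appending the move is injective, and multiplies the probability of each such
word by at least $e^{-\kappa+\eps'\Lambda_0\kappa/(2L)}/(4L)$. These words
therefore have total probability at most
\[
4Le^{\kappa-\eps'\Lambda_0\kappa/(2L)}\le\frac{e^{-\kappa}}{2Ln}\enspace.
\]
A union bound over moves gives all the claimed inequalities except the upper
bound at $p=1$ and the lower bound at $p=2^{-L}$. The first is trivial. The
second follows from $2^{-L}|\Omega|\le1\le\Lambda_0\kappa(T)$. \qed

\section{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

Put $\eta=s^2/(100n)\le1/100$ and
$D=\lceil\Lambda/\eta\rceil=\tO(n/s^2)$. Fix a provider $\beta$, a label $p$
and any $W\subseteq[n]$, and let $W_i=\{l\in W:d^\beta(i,l)=p\}$. Then all but
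at most $2D$ rows $i$ satisfy
\begin{equation}\label{eq:row}
\tfrac p2|W_i|-\Lambda-\eta|W|\le\sum_{l\in W_i}A^\beta_{il}
\le p|W_i|+\Lambda+\eta|W|\enspace.
\end{equation}
Otherwise some set $U$ of $D$ rows violates the same side. Summing over $U$
gives a violation by more than $D\Lambda+D\eta|W|\ge\Lambda(|U|+|W|)$ on
$U\times W$, which is excluded. This holds for every $W$, including sets that
depend on the layers and labellings.

Fix a type. We discard at most $8Dn$ pairs for it, and hence
$\tO(n^2/s^2)=\tO(bs)$ pairs over all types.

\paragraph{Thin cells.} By symmetry assume $p_1\le p_2$. For each $j$,
apply~\eqref{eq:row} to $A^\beta$ with label $p_1$ and
$W=\{l:d_0^\alpha(l)=p_0,\ d^\gamma(j,l)=p_2\}$. Then $W_i=C$. Outside $2Dn$
pairs, a thin cell contains at most $s^2+\Lambda+\eta n\le2s^2+\Lambda$ ones
of row $i$.

\paragraph{Thick cells.} Here $p_1|C|$ and $p_2|C|$ both exceed
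$s^2=100\eta n$. In particular $\eta\le p_2$. Define
\[
Z=\{l:z^\alpha_l=1,\ d_0^\alpha(l)=p_0\},\qquad
Z_j=\{l\in Z:A^\gamma_{jl}=1,\ d^\gamma(j,l)=p_2\}\enspace,
\]
and put $n_0=|Z\cap C|$ and $n_1=|Z_j\cap C|$. The tests on $z^\alpha$ give
\[
|Z|\le p_0n+\Lambda,\qquad
\tfrac12p_0|C|-\Lambda\le n_0\le p_0|C|+\Lambda\enspace.
\]
We apply~\eqref{eq:row} three more times, discarding at most $2Dn$ pairs each
time.

First, for each $i$, use $A^\gamma$ with label $p_2$ and
$W=\{l\in Z:d^\beta(i,l)=p_1\}$. Then $W_j=Z\cap C$, so
\[
\tfrac12p_2n_0-e_1\le n_1\le p_2n_0+e_1,\qquad
e_1=\Lambda+\eta|Z|\le2\Lambda+p_0p_2|C|/100\enspace.
\]
Second, use $A^\gamma$ with label $p_2$ and $W=Z$. This gives
\[
|Z_j|\le(p_2+\eta)|Z|+\Lambda\le2p_0p_2n+3\Lambda\enspace.
\]
Third, for each $j$, use $A^\beta$ with label $p_1$ and $W=Z_j$. Then
$W_i=Z_j\cap C$, so
\[
\tfrac12p_1n_1-e_2\le t\le p_1n_1+e_2,\qquad
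e_2=\Lambda+\eta|Z_j|\le2\Lambda+P/50\enspace.
\]
Substituting, $t$ lies between
$(\frac18-\frac1{200}-\frac1{50})P-5\Lambda$ and
$(1+\frac1{100}+\frac1{50})P+5\Lambda$. \qed

\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}

A provider makes six data-dependent releases. We check that each is
$\eps_0$-DP for every fixed history, with malformed messages replaced by
default values. For the two labellings this is Lemma~\ref{lem:labels}. For the
two sets of randomised responses it is standard.

The sums in~\eqref{eq:thin} depend on edges at the ego only through published
responses. Any other edge affects only the at most $2\Delta$ sampled pairs
that contain one of its endpoints. For each such pair and each type, it
changes the sum by at most $B^2$. So the $\ell_1$-sensitivity is at most
$2\Delta N_{\rm ty}B^2$.

In~\eqref{eq:sum} the vector $M\breve\zeta$ is public, so the sensitivity is
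$\|M\breve\zeta\|_\infty$. Composition gives $6\eps_0=\eps$. \qed

\section{Proof of Theorem~\ref{thm:utility}}\label{app:utility}

With probability $1-o(1)$, all labellings satisfy Lemma~\ref{lem:labels} and
$\Delta=O(s+\log n)$.

\paragraph{Path counts.} Condition on the labellings and the sample, and
consider a sampled pair outside $\mathcal B$. For a thin cell, the sum
in~\eqref{eq:thin} has mean $t$. It has at most $2s^2+\Lambda$ nonzero terms,
which are independent and bounded by $B^2$. Hoeffding's inequality, the
Laplace tail and a union bound give $|\hat t-t|=\tO(s)$ for all these cells at
once, with probability $1-o(1)$. Hence $s+\max(0,\hat t)\approx s+t$. The same
holds for thick cells by Lemma~\ref{lem:cells}(ii). There are
polylogarithmically many types, so~\eqref{eq:types} yields
\begin{equation}\label{eq:counts}
s+\hat c_{ij}\approx s+c_{ij}\qquad
\text{for all }\{i,j\}\in\mathcal S\setminus\mathcal B\enspace.
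\end{equation}

\paragraph{Sampling.} Put $w_{ij}=z_iz_j(1-A_{ij})/(s+c_{ij})\le1/s$ and
$\zeta=\sum_\alpha z^\alpha$, so that $z_i\le\zeta_i\le kz_i$. Define
\[
Y_0=\sum_{i<j}w_{ij},\qquad
Y_1=\frac ns\sum_{\mathcal S}w_{ij},\qquad
Y_2=\frac ns\sum_{\mathcal S}\frac{\zeta_i\zeta_j(1-A_{ij})}{s+\hat c_{ij}}
\enspace.
\]
The variable $Y_1$ has mean $Y_0$ and variance at most $(n/s^2)Y_0\le bY_0$.
With probability $0.99$ we therefore have
$|Y_1-Y_0|\le10\sqrt{bY_0}\le Y_0/2+50b$, and so $Y_1+b\approx Y_0+b$.

The sample is independent of $\mathcal B$. By Markov's inequality,
$|\mathcal S\cap\mathcal B|=\tO(bs^2/n)$ with probability $0.99$. Each pair
contributes at most $k^2n/s^2$ to $Y_1$ and to $Y_2$, so these pairs
contribute $\tO(b)$. With~\eqref{eq:counts} this gives $Y_2+b\approx Y_1+b$.

\paragraph{The final sum.} Condition on $\mathcal S$ and the $\hat c_{ij}$.
Let $\xi=\breve\zeta-\zeta$, and let $\ell$ be the total Laplace noise
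in~\eqref{eq:sum}. Then
\[
S=\tfrac12\zeta^\top M\zeta-\tfrac12\xi^\top M\xi+\ell\enspace.
\]
The entries of $M$ on distinct sampled pairs are independent and of size
$O(n/s^2)$. Since $\prod_\alpha(1-A^\alpha_{ij})=1-A_{ij}$, the first term has
mean $Y_2$. The $\xi_i$ are bounded, centred, mutually independent and
independent of $M$. As $M$ has zero diagonal, the second term has mean zero.
Each of the two terms has variance
\[
O(|\mathcal S|\,n^2/s^4)=\tO(n^3/s^3)=\tO(nb)\enspace.
\]
The Laplace scale is $O(\Delta n/s^2)=\tO(n)$. Since $n\le b$, we get
$|S-Y_2|=\tO(b)$ with probability $0.99$.

Altogether $b+\max(0,S)\approx Y_0+b$ with probability more than $2/3$.
Finally, $1+c_{ij}\le s+c_{ij}\le s(1+c_{ij})$ implies
$(\EBC+b)/s\le Y_0+b\le\EBC+b$. So the output has factor $\tO(\sqrt s)$. \qed

\section{Lemmas on Regular Functions}\label{app:tools}

Notation in this appendix and the next is independent of that for the
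protocol. Call $f:\{0,1\}^m\to(0,\infty)$ \emph{$K$-regular} if flipping one
bit changes it by a factor of at most $K\ge1$. We identify each function $h$
on the cube with its multilinear extension, and write $h(p)$ for
$h(p,\dots,p)$. This is the mean of $h$ under $\Ber_p^m$. Let $\partial_S$
denote differentiation in the variables of $S\subseteq[m]$, and define
\[
Z_{p,\delta}(f,g)=\sum_{S\subseteq[m]}\delta^{|S|}\,
\partial_Sf(p)\,\partial_Sg(p)\enspace.
\]
Suppose the pairs $(Y_l,Y'_l)$ are independent, with $\E Y_l=\E Y'_l=p$ and
$\E Y_lY'_l=p^2+\delta$. Expanding $f$ and $g$ around $p$ gives
\begin{equation}\label{eq:moments}
\E f(Y)g(Y')=Z_{p,\delta}(f,g)\enspace.
\end{equation}
This is an algebraic identity. It also holds for complex variables, and for
products of finitely supported complex measures of mass one.

We use two derivative bounds, for $0<p\le1/2$:
\begin{align}
|\partial_Sh(p)|&\le(2K)^{|S|}f(p)
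&&\text{if $|h|\le f$ on the cube and $f$ is $K$-regular,}\label{eq:der1}\\
|\partial_Sh(p)|&\le p^{-|S|}h(p)
&&\text{if $h\ge0$ on the cube.}\label{eq:der2}
\end{align}
For the first, $\partial_Sh(u)$ is a signed sum of $h$ over the subcube
through $u$ in the directions $S$. Its modulus is at most $(1+K)^{|S|}f(u)$,
and we average over $u$. The second follows from
$\partial_Sh(p)=\E\bigl[h(u)\prod_{l\in S}\frac{u_l-p}{p(1-p)}\bigr]$ with
$u\sim\Ber_p^m$.

Fix $H\ge2$ and an even integer $Q\ge2$, and let $\|\cdot\|$ be the $\ell_Q$
norm. The \emph{envelope} of a complex function $h$ on a cube is
\[
h^*(u)=\Bigl(\sum_{u'}H^{-Q\|u-u'\|_1}|h(u')|^Q\Bigr)^{1/Q}\enspace.
\]
It satisfies $h^*\ge|h|$, and it is $H$-regular unless $h=0$. If $f$ is
$K$-regular and $H=2K$, the binomial theorem gives
\begin{equation}\label{eq:env}
f^*\le(1+2^{-Q})^{m/Q}f\le\exp(m2^{-Q})f\enspace.
\end{equation}

\subsection{Imaginary Correlation}

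\begin{lemma}\label{lem:imag}
Let $f,g$ be $K$-regular, $m\ge3$, $0<p\le1/2$ and $\omega\in\mathbb R$. Then
\[
|Z_{p,\iu\omega}(f,g)|\le
\exp\bigl(1+C\omega^2m\log m/p\bigr)f(p)g(p)\enspace,
\]
where $C$ depends only on $K$.
\end{lemma}

\begin{proof}
Take $H=2K$ and $Q=2\lceil\log_2m\rceil$. For $v\in\{0,1\}^m$ put
$y_l=p+\iu\omega\frac{v_l-p}{p(1-p)}$. By~\eqref{eq:moments},
$Z_{p,\iu\omega}(f,g)=\E f(y)g(v)$ for $v\sim\Ber_p^m$. Hence
\[
|Z_{p,\iu\omega}(f,g)|\le g(p)\,\E_{v\sim\nu}|f(y)|,\qquad
\nu(v)=g(v)\Ber_p^m(v)/g(p)\enspace.
\]
Regularity of $g$ gives $\nu(v_l=1\mid v_{<l})\le Kp$. Conditionally on
$v_{<l}$ we can therefore write $y_l=p+\iu\eta+\iu\xi$, where $\eta$ is a real
constant and $\xi$ a real random variable, with
\[
|\eta|\le2K|\omega|,\qquad\E\xi=0,\qquad\E\xi^2\le4K\omega^2/p\enspace.
\]

Let $h_l(u_{l+1},\dots,u_m)=f(y_1,\dots,y_l,u_{l+1},\dots,u_m)$, and take
envelopes in the remaining variables. Fix $v_{<l}$ and $u=u_{>l}$. For
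$x\in\{0,1\}$ let $X_x$ be the vector
$(H^{-\|u-u'\|_1}h_{l-1}(x,u'))_{u'}$, and put
\[
N=(1-p)h^*_{l-1}(0,u)+p\,h^*_{l-1}(1,u)\enspace.
\]
Then $(1-p)\|X_0\|+p\|X_1\|\le N$ and $\|X_0\|,\|X_1\|\le HN$. Moreover
$h_l^*(u)=\|X+\xi Y\|$, where
\[
X=(1-p-\iu\eta)X_0+(p+\iu\eta)X_1,\qquad Y=\iu(X_1-X_0)\enspace.
\]
Since $|t\pm\iu\eta|\le t+\eta^2/(2t)$ for $t>0$, the triangle inequality
gives $\|X\|\le N(1+H\eta^2/p)$.

By H\"older's inequality, the function $t\mapsto\|X+tY\|^Q$ on $\mathbb R$ has
second derivative at most $Q(Q-1)\|X+tY\|^{Q-2}\|Y\|^2$. By concavity of
$x\mapsto x^{2/Q}$, the function $t\mapsto\|X+tY\|^2$ then has second
derivative at most $2(Q-1)\|Y\|^2$. (If it vanishes at some $t_0$, it equals
$(t-t_0)^2\|Y\|^2$.) Thus
\[
\E\|X+\xi Y\|\le\bigl(\|X\|^2+Q\|Y\|^2\,\E\xi^2\bigr)^{1/2}
\le N\bigl(1+O(Q\omega^2/p)\bigr)\enspace.
\]
Averaging over $u\sim\Ber_p^{m-l}$ and over $v_{<l}$ shows that
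$\E h_l^*(p)\le(1+O(Q\omega^2/p))\,\E h_{l-1}^*(p)$. Now iterate, using
$h_m^*=|f(y)|$ and, from~\eqref{eq:env}, $h_0^*(p)\le e f(p)$. \qed
\end{proof}

\subsection{Real Shifts Outside the Cube}

For a convex function on $[0,1]$, a random argument with mean $\rho$ gives the
largest expectation when it is Bernoulli. For $\ell_Q$ norms this survives, up
to an exponentially small error, when the argument can be slightly negative.

\begin{lemma}\label{lem:twopoint}
Let $U,Y$ be real vectors with $\|Y\|\le\Gamma\|U\|$ and $\Gamma\ge1$. Let
$0<\rho\le1/2$, and let $\sigma\ge0$ satisfy
$\sigma^2\le\rho/(512\Gamma Q)$. Then
\[
\frac12\sum_\pm\|U+(\rho\pm\sigma)Y\|
\le(1-\rho)\|U\|+\rho\|U+Y\|+3^{-Q}\|U\|\enspace.
\]
\end{lemma}

\begin{proof}
If $\sigma\le\rho$ this is convexity, so assume $\sigma>\rho$. Normalise
$\|U\|=1$ and put $h=1/(16\Gamma Q)$. Then $\sigma<\sigma^2/\rho\le h/32$, so
$\rho\pm\sigma\in[-h,h]$.

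Call an index $i$ \emph{tame} if $|Y_i|\le4\Gamma|U_i|$. Let $\psi(t)$ be the
norm of the tame part of $X=U+tY$, and let $|t|\le h$. Every other index has
$|X_i|\le|Y_i|/(3\Gamma)$, so those indices contribute at most $3^{-Q}$ to
$\|X\|^Q$. In particular $\psi(0)^Q\ge8/9$. A tame index has
$|X_i-U_i|\le|U_i|/(4Q)$, so $\frac34U_i^Q\le X_i^Q\le\frac43U_i^Q$. Hence
$\psi(t)^Q\ge2/3$, and
\[
\|X\|\le\psi(t)+\frac{3^{-Q}}{Q\psi(t)^{Q-1}}\le\psi(t)+3^{-Q}\enspace.
\]
Since $\psi(0)\le\|U\|$ and $\psi(1)\le\|U+Y\|$, it suffices to prove
\begin{equation}\label{eq:tame}
\tfrac12\sum_\pm\psi(\rho\pm\sigma)\le(1-\rho)\psi(0)+\rho\psi(1)\enspace.
\end{equation}

Differentiation and Lagrange's identity give
\[
\psi''(t)=(Q-1)\psi(t)^{1-2Q}\sum_{i<j\text{ tame}}
(X_iX_j)^{Q-2}(U_iY_j-U_jY_i)^2\enspace.
\]
On $[-h,h]$, each of $\psi^{1-2Q}$ and $(X_iX_j)^{Q-2}$ stays within a factor
$(4/3)^2$ of its value at zero. So
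$\psi''(0)/4\le\psi''(t)\le4\psi''(0)$ there. The function
$\phi(t)=\psi(t)-\psi(0)-t\psi'(0)$ is convex and nonnegative on $\mathbb R$,
and therefore
\[
\tfrac12\sum_\pm\phi(\rho\pm\sigma)\le4\sigma^2\psi''(0),\qquad
\phi(1)\ge(1-h)\phi'(h)\ge\tfrac h8\psi''(0)\enspace.
\]
As $4\sigma^2\le\rho h/8$, the average on the left is at most $\rho\phi(1)$.
This is~\eqref{eq:tame}. \qed
\end{proof}

Let $0<p\le1/4$, and define $\rho\in[p/2,p]$ by $(1-\rho)^2=1-p$. Given
$\sigma\ge0$ and $r\in\{-1,1\}^m$, put $t_l=\rho+\sigma r_l$ and
\[
f_r(u)=f\bigl((u_l+(1-u_l)t_l)_{l\le m}\bigr),\qquad u\in\{0,1\}^m\enspace.
\]
The $t_l$ may be negative, and so may $f_r$. Nevertheless $f_r$ is, on
average, extremely close to its regular envelope.

\begin{lemma}\label{lem:shift}
Let $f$ be $K$-regular and $H=2K$. Suppose that $2^Q\ge6m$ and
$\sigma^2\le\rho/(1024HQ)$. Then for uniform $r$,
\[
\E\bigl[f_r^*(\rho)-f_r(\rho)\bigr]\le6m2^{-Q}f(p),\qquad
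\E f_r^*(\rho)^3\le8e^{72H^2\sigma^2m}f(p)^3\enspace.
\]
\end{lemma}

\begin{proof}
We shift one coordinate at a time. On shifting a coordinate we also change its
law from $\Ber_p$ to $\Ber_\rho$, and we follow the mean of the envelope.

Let $h$ be the current function, and fix the values $u$ of the other
coordinates. For $x\in\{0,1\}$ put $X_x=(H^{-\|u-u'\|_1}h(x,u'))_{u'}$. For
real $t$ put
\[
X_t=(1-t)X_0+tX_1,\qquad\psi(t)=\|(X_t,X_1/H)\|,\qquad
\chi(t)=\|(X_t/H,X_1)\|\enspace.
\]
The mean of the envelope over this coordinate is $(1-p)\psi(0)+p\chi(0)$
before the shift, and $(1-\rho)\psi(t_l)+\rho\chi(t_l)$ after it.
Lemma~\ref{lem:twopoint} applies to both $\psi$ and $\chi$ with $\Gamma=2H$.
Also $\psi(1)=\chi(1)\le(1+2^{-Q})\chi(0)$. So the expectation after the
shift is at most
\[
(1+2^{1-Q})\bigl[(1-\rho)^2\psi(0)+(2\rho-\rho^2)\chi(0)\bigr]\enspace,
\]
and the bracket is the mean before the shift. After $m$ steps,
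\eqref{eq:env} gives
\[
\E f_r^*(\rho)\le e^{3m2^{-Q}}f(p)\le(1+6m2^{-Q})f(p)\le2f(p)\enspace.
\]
By multilinearity $\E f_r(\rho)=f(p)$, and the first claim follows.

For the second claim, fix all signs but $r_l$. Each value of $f_r^*$ has the
form $\psi(t_l)$ or $\chi(t_l)$, with all other coordinates already shifted.
Since $t_l\le1/2$,
\[
\|X_1-X_0\|=\frac{\|X_1-X_{t_l}\|}{1-t_l}
\le4H\min(\psi(t_l),\chi(t_l))\enspace.
\]
Flipping $r_l$ therefore changes $W=\log f_r^*(\rho)$ by at most $8H\sigma$.
The bounded differences inequality~\cite{McD89} states that
$\E e^{\lambda(W-\E W)}\le e^{\lambda^2mD^2/8}$ if each of $m$ independent
variables can change $W$ by at most $D$. Take $\lambda=3$ and $D=8H\sigma$,
and use $e^{\E W}\le\E f_r^*(\rho)\le2f(p)$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:continuation}}\label{app:continuation}

Multiplying the probabilities of successive messages gives
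$\Pr(\tau\mid u,v)=f_\tau(u)g_\tau(v)$. By pure privacy, a transcript that is
possible for one input is possible for all, and its two factors are
$K$-regular with $K=e^\eps$. By~\eqref{eq:moments},
$P_{p,\delta}(\tau)=Z_{p,\delta}(f_\tau,g_\tau)$. Since $\mu_{p,\delta}$ has
mass one,
\begin{equation}\label{eq:mass}
\sum_\tau Z_{p,\delta}(f_\tau,g_\tau)=1\qquad
\text{for every }\delta\in\mathbb C\enspace.
\end{equation}
In particular $\sum_\tau f_\tau(p)g_\tau(p)=1$.

Put $\theta=m|\delta|$. If $\theta\le1$, then~\eqref{eq:der1} gives
$|Z_{p,\delta}(f,g)|\le e^{4K^2}f(p)g(p)$ for $K$-regular $f,g$, and we are
done. So let $\theta>1$. We will show that all $K$-regular $f,g$ satisfy
\begin{equation}\label{eq:ridge}
|Z_{p,\delta}(f,g)|\le C_1Z_{p,\mathrm{Re}\,\delta}(f,g)+f(p)g(p)\enspace.
\end{equation}
There is no absolute value on the right, so summing with~\eqref{eq:mass}
proves the theorem. The constants $C_1,C_2,C_3$ depend only on $K$, and
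$c_\eps\le1$ is chosen last. The hypothesis on $\delta$ reads
\begin{equation}\label{eq:theta}
\theta^2\log m\le c_\eps^2\,pm\enspace.
\end{equation}
For small $c_\eps$ it implies $\rho\ge1/m$ and $|\delta|\le1/8$.

\paragraph{Separating the real and imaginary parts.} Set
\[
\kappa=\frac{\mathrm{Re}\,\delta}{1-p},\qquad\sigma=\sqrt{|\kappa|},\qquad
\omega=\frac{\mathrm{Im}\,\delta}{1-p+\kappa}\enspace.
\]
Then $\sigma^2,|\omega|\le2|\delta|$. Let $r$ be uniform. Put $r'=r$ if
$\kappa\ge0$ and $r'=-r$ otherwise, and let $t'_l=\rho+\sigma r'_l$.
Independently give each $(u_l,v_l)$ the complex law $\mu_{\rho,\iu\omega}$.
Define $Y_l$ and $Y'_l$ by $1-Y_l=(1-u_l)(1-t_l)$ and
$1-Y'_l=(1-v_l)(1-t'_l)$. Both have mean $p$, and
\[
\E(1-Y_l)(1-Y'_l)=(1-p+\iu\omega)(1-p+\kappa)=(1-p)^2+\delta\enspace.
\]
Applying~\eqref{eq:moments}, once as it stands and once with $\omega=0$, gives
\begin{equation}\label{eq:split}
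Z_{p,\delta}(f,g)=\E_rZ_{\rho,\iu\omega}(f_r,g_{r'}),\qquad
Z_{p,\mathrm{Re}\,\delta}(f,g)=\E_rf_r(\rho)g_{r'}(\rho)\enspace.
\end{equation}

\paragraph{Passing to envelopes.} Take $H=2K$, with $Q$ to be chosen. Let
$F=f_r^*$, $G=g_{r'}^*$, $D=F-f_r$ and $D'=G-g_{r'}$. On the cube,
$0\le D\le2F$ and $0\le D'\le2G$. Abbreviating $Z_{\rho,\iu\omega}$ to $Z$,
\[
Z(f_r,g_{r'})=Z(F,G)-Z(D,G)-Z(f_r,D')\enspace.
\]
The functions $F,G$ are $H$-regular for every $Q$, and
$\omega^2m\log m/\rho\le8$. By Lemma~\ref{lem:imag}, $|Z(F,G)|$ is at most a
constant times $F(\rho)G(\rho)$. Next, \eqref{eq:der1} and~\eqref{eq:der2}
give
\[
|Z(D,G)|\le G(\rho)\sum_{j\ge0}\frac{(4H\theta)^j}{j!}
\min\bigl\{\rho^{-j}D(\rho),\ 2(2H)^jF(\rho)\bigr\}\enspace.
\]
Use the first bound for $j\le16eH^2\theta$. Use the second for larger $j$,
where $(8H^2\theta)^j/j!\le2^{-j}$. Since $\rho\ge1/m$, we obtain
\[
|Z(D,G)|\le m^{C_2\theta}D(\rho)G(\rho)+2F(\rho)G(\rho)\enspace.
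\]
The term $Z(f_r,D')$ is bounded in the same way, because $|f_r|\le F$. Put
\[
\mathcal E=D(\rho)G(\rho)+F(\rho)D'(\rho)\enspace,
\]
so that $F(\rho)G(\rho)\le f_r(\rho)g_{r'}(\rho)+\mathcal E$. Collecting
terms,
\begin{equation}\label{eq:pointwise}
|Z(f_r,g_{r'})|\le C_1f_r(\rho)g_{r'}(\rho)
+(C_1+m^{C_2\theta})\,\mathcal E\enspace.
\end{equation}

\paragraph{The error term.} Suppose $Q$ meets the hypotheses of
Lemma~\ref{lem:shift}. By Cauchy--Schwarz, $D\le2F$ and H\"older's inequality,
\begin{align*}
\E_rD(\rho)G(\rho)
&\le\bigl(\E_rD(\rho)\cdot2\,\E_rF(\rho)G(\rho)^2\bigr)^{1/2}\\
&\le\bigl(96\,m2^{-Q}e^{144H^2\theta}\bigr)^{1/2}f(p)g(p)\enspace.
\end{align*}
The same bound holds for $\E_rF(\rho)D'(\rho)$. Let $Q$ be the least even
integer above $C_3\theta\log m$. For large $C_3$ we have $2^Q\ge6m$, and the
bound gives $(C_1+m^{C_2\theta})\,\E_r\mathcal E\le f(p)g(p)$. The remaining
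hypothesis of Lemma~\ref{lem:shift} holds for small $c_\eps$, since
by~\eqref{eq:theta}
\[
\sigma^2Q\le2(C_3+2)\theta^2\log m/m\le4(C_3+2)c_\eps^2\,\rho\enspace.
\]
Averaging~\eqref{eq:pointwise} over $r$ and using~\eqref{eq:split} now
proves~\eqref{eq:ridge}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We must show $R=\Omega(\sqrt s/\log^2n)$. As $R\ge1$, we may assume
$s\ge\log^4n$. Use the networks of Section~\ref{sec:hard} with
\[
m=\Bigl\lceil\frac n2\Bigr\rceil,\quad
J=\Bigl\lceil\frac{n\log n}{s^2}\Bigr\rceil,\quad
p=\frac1{4J},\quad
\delta_0=c_\eps\sqrt{\frac p{m\log m}},\quad
\bar\lambda=\frac{m\delta_0}8\enspace.
\]
Then $pm=\Theta(s^2/\log n)$ and $\bar\lambda=\Theta(s/\log n)$. Also
$p^3\le1/(n\log^3n)$, because $s\le n^{1/3}$. For large $n$ it follows that
\[
m+J\le n,\qquad\bar\lambda\le pm/2,\qquad p^2\le\delta_0/2\enspace.
\]
The empty layers are fixed, so provider 2 can simulate their owners. We may
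thus treat the protocol as a two-party protocol.

\paragraph{Input distributions.} Given intensities
$\lambda_j\in[0,\bar\lambda]$ for $j\in\mathcal J$, draw the pairs
$(z_l,\pi_l)$, $l\in\mathcal M$, independently from the law
\begin{align*}
\mu(1,j)&=\lambda_j/m, & \mu(1,0)&=\tfrac14-\textstyle\sum_j\lambda_j/m,\\
\mu(0,j)&=p/2-\lambda_j/m, & \mu(0,0)&=\tfrac58+\textstyle\sum_j\lambda_j/m
\enspace.
\end{align*}
Since $Jp/2=1/8$, this is a probability distribution with $\mu(1,0)\ge1/8$.
The count $c_j$ is binomial with mean $\lambda_j$.

Let $N=\lceil2\log_2n\rceil$. For $h\in\{0,1\}$, let $\nu_h$ be the law of
$\bar\lambda\sin^2(\vartheta/2)$, where $\vartheta$ is uniform on
$\{(2i+h)\pi/N:0\le i<N\}$. The $t$-th power of this variable is a
trigonometric polynomial of degree $t$ in $\vartheta$. Hence $\nu_0$ and
$\nu_1$ have equal moments of every order below $N$. The law $\nu_0$ gives
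mass $1/N$ to zero, while $\nu_1$ is supported on
$[\bar\lambda/N^2,\bar\lambda]$. Under hypothesis $\mathcal H_h$, the
intensities are drawn independently from $\nu_h$.

\paragraph{The transcripts are close.} Fix $j$ and all intensities but
$\lambda=\lambda_j$. The law of the transcript is a polynomial
$\Phi(\lambda)=\sum_t\Phi_t\lambda^t$ whose coefficients are summable vectors
indexed by transcripts. Identify the values $0$ and $j$ of $\pi_l$ with the
bits $0$ and $1$. Then
\[
\mu=\tfrac12\mu_{p,\delta}+\mu',\qquad\delta=2\lambda/m-p^2\enspace.
\]
Here $\mu'$ vanishes at label $j$, agrees with $\mu$ at the other nonzero
labels, and has
\[
\mu'(1,0)=\tfrac14-\tfrac p2-\sum_{j'\ne j}\lambda_{j'}/m,\qquad
\mu'(0,0)=\tfrac18+p+\sum_{j'\ne j}\lambda_{j'}/m\enspace.
\]
So $\mu'$ is a nonnegative measure of mass $1/2$ that does not depend on
$\lambda$.

Expand the $m$-fold product of $\mu$. Fix which coordinates are drawn from
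$\mu'$, and their values. In each remaining coordinate, each provider has one
input bit, and that bit controls one edge of its layer. We are left with an
$\eps$-DP two-party protocol on at most $m$ coordinates, which we pad to $m$
with ignored coordinates. Thus, as a polynomial, $\Phi(\lambda)$ is a fixed
convex combination of vectors $P_{p,\delta}$ covered by
Theorem~\ref{thm:continuation}.

For complex $|\lambda|\le2\bar\lambda$ we have
$|\delta|\le\delta_0/2+p^2\le\delta_0$, and so
$\|\Phi(\lambda)\|_1\le C_\eps$. Cauchy's integral formula gives
$\|\Phi_t\|_1\le C_\eps(2\bar\lambda)^{-t}$. By the equality of moments,
\[
\bigl\|\E_{\nu_0}\Phi-\E_{\nu_1}\Phi\bigr\|_1
\le\sum_{t\ge N}C_\eps2^{-t}\le2C_\eps/n^2\enspace.
\]
Now change the $J\le n$ priors one at a time. The transcript laws under
$\mathcal H_0$ and $\mathcal H_1$ are at total variation distance $O(1/n)$.

\paragraph{The centralities are far apart.} Under $\mathcal H_0$, Chernoff
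bounds show that with probability $1-o(1)$ we have $c_0\ge m/16$ and at least
$J/(2N)$ zero intensities. A zero intensity forces $c_j=0$.
By~\eqref{eq:hard},
\[
\EBC\ge\frac{mJ}{32N}=\Omega(n^2/s^2)=\Omega(bs)\enspace.
\]
A binomial variable $c$ with mean $\lambda$ satisfies
$\E\frac1{1+c}\le1/\lambda$. Under $\mathcal H_1$, \eqref{eq:hard} therefore
gives
\[
\E\,\EBC\le mJN^2/\bar\lambda=O(n^2\log^4n/s^3)=O(b\log^4n)\enspace.
\]
So there are constants $c',C'>0$ such that $\EBC+b\ge c'bs$ with probability
$1-o(1)$ under $\mathcal H_0$, and $\EBC+b\le C'b\log^4n$ with probability at
least $0.9$ under $\mathcal H_1$.

Suppose $R^2<c's/(C'\log^4n)$. Then the event $X\ge c'bs/R$ has probability at
least $2/3-o(1)$ under $\mathcal H_0$, and at most $1/3+0.1$ under
$\mathcal H_1$. This contradicts the closeness of the transcripts. Hence
$R=\Omega(\sqrt s/\log^2n)$. \qed

\end{document}
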